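\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\hl}{\widehat\lambda}
\newcommand{\eps}{\varepsilon}

\title{Horizon-Free Calibrated Thresholds for E-Processes at Optimal Cost,\\ with Applications to Conformal Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ding, Wei, Zhu and Dai replace the Ville boundary $1/\alpha$ of an e-process by an order statistic of simulated null maxima. Their threshold is valid only up to a fixed horizon, can exceed $1/\alpha$, and needs at least $1/\alpha-1$ reference trajectories to be finite. We first remove the horizon, using null trajectories of finite length. For test supermartingales we then remove all three restrictions by drawing the references from the law that the process bets on. For every number $B$ of references, the resulting threshold has level $\alpha$ over an infinite horizon, never exceeds $1/\alpha$, and has size within $1/(B+1)$ of $\alpha$. If the oracle threshold is about $\kappa/\alpha$, then $O(\kappa^{-1}\eps^{-2}\log(1/\delta))$ references give a conditional size within a factor $1\pm\eps$ of $\alpha$ with probability $1-\delta$, however small $\alpha$ is. This number is minimax optimal. Null references need $\Omega(\alpha^{-1}\eps^{-2}\log(1/\delta))$ trajectories, and no number of them suffices for a valid threshold that never exceeds $1/\alpha$. For Krichevsky--Trofimov conformal martingales and their restart mixtures, we obtain a threshold at most $1/\alpha$ whose probability of ever raising a false alarm is exactly $\alpha$.
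\end{abstract}

\noindent\textbf{Keywords:} e-processes; Ville's inequality; anytime-valid inference; reference calibration; importance sampling; conformal martingales; minimax lower bounds.

\section{Introduction}

A sequential test looks at its data repeatedly and must control the chance of a false rejection over all looks. E-processes provide this control \citep{ramdas2023}. If $(M_t)_{t\ge0}$ is an e-process for a null law $P_0$, Ville's inequality gives
\[
P_0\Big(\sup_{t\ge0}M_t\ge 1/\alpha\Big)\le\alpha .
\]
For a particular process the inequality is usually strict, for instance because the process jumps over the boundary. Part of the level is then unused, and rejection comes later than necessary.

\citet{ding2026} recover the unused level by simulation. They generate $B$ null trajectories of length $T$ and take the $\lceil(1-\alpha)(B+1)\rceil$-th smallest path maximum as the threshold. Their Theorem~2.2 shows that this threshold has level $\alpha$ up to time $T$. Their Theorem~2.4 compares it with the oracle threshold $s=s_{\alpha-\eta,T}$ of level $\alpha-\eta$. For a constant boundary, the calibrated threshold exceeds $s$ with probability at most
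\begin{equation}\label{eq:old}
\exp\Big[-2B\Big(\eta-\frac{1-\alpha}{B}\Big)_+^2\Big].
\end{equation}
The method has three costs. Monitoring must end at $T$. The threshold may be larger than $1/\alpha$, and capping it at $1/\alpha$ can destroy validity. Finally, $B$ must grow like $1/\alpha$, which is expensive at the small levels used in multiple testing.

Other work on the slack in Ville's inequality does not remove these costs. \citet{blierwong2024} and \citet{shen2026} assume shape or smoothness constraints, and \citet{fischer2026} change the process using its known conditional law. \citet{dubey2026} calibrate by simulation with a fallback to $1/\alpha$, for a fixed horizon and with a confidence qualification. The closest horizon-free result is Proposition~4.2 of \citet{delapena2026}, which brackets the probability of ever crossing a threshold between finite-horizon expectations. They note that a formal guarantee for simulated thresholds would require further control of the simulation error.

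This paper gives such guarantees in finite samples. Our main procedure simulates the process under the tilted law $M_t\,\mathrm dP_0$ and records, for each threshold $c$, the first value $M^{(j)}_{\tau_c}$ of trajectory $j$ that exceeds $c$. Apart from the treatment of ties, the threshold is the solution of
\begin{equation}\label{eq:intro}
\frac1{B+1}\bigg(\frac1c+\sum_{j=1}^B\frac1{M^{(j)}_{\tau_c}}\bigg)=\alpha .
\end{equation}
For $B=0$ this is the Ville boundary. As $B$ grows, its conditional size tends to $\alpha$.

The ingredients have a history. Estimating a crossing probability under the tilted law is due to \citet{siegmund1976}, and \citet{ensor2000} use tilting to sample the all-time maximum of a random walk. \citet{harrison2012} makes importance-sampling $p$-values valid by adding the weight of the observed data, and for a single e-value \eqref{eq:intro} is an instance of his formula. His weight is a likelihood ratio of the complete observation. It is unavailable during monitoring, and over an infinite horizon the two laws are typically singular. We use stopped weights, which are monotone in $c$ and bounded by $1/c$. These two properties let us adapt the symmetrization argument of conformal risk control \citep{angelopoulos2024}.

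Our contributions are as follows.
\begin{enumerate}
\item We extend the validity theorem of \citet{ding2026} to an infinite horizon, still using null trajectories of finite length (Theorem~\ref{thm:null}).
\item For every test supermartingale, we show that \eqref{eq:intro} is valid, nearly exact, and never rejects later than Ville's rule (Theorem~\ref{thm:valid}). It satisfies \eqref{eq:old} with $\eta$ replaced by $s\eta$ and $1-\alpha$ by $1-\alpha s$ (Theorem~\ref{thm:accuracy}). Here $s\ge1$, and $s$ is typically of order $1/\alpha$. No independence or stationarity of the increments is assumed.
\item For bounded betting factors, which cover the histogram and restart martingales of \citet{ding2026}, we make the infinite-horizon size exactly $\alpha$ with at most $4B+3$ trajectories on average (Theorem~\ref{thm:exact}).
\item We prove that the number of trajectories and the error exponent are optimal, and that null references cannot provide the same guarantees (Theorems~\ref{thm:lower} and~\ref{thm:exponent}).
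\end{enumerate}

Section~\ref{sec:cal} develops the calibration procedures, Section~\ref{sec:conf} treats conformal martingales, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:concl} discusses limitations. All proofs are in the appendix.

\section{Horizon-Free Calibration for E-Processes}\label{sec:cal}

As in \citet{ding2026}, the null $P_0$ is simple, possibly after a pivotal reduction. We fix $\alpha\in(0,1)$ and take $M_0=1$. Reference trajectories are independent of each other and of the test data. The symbols $\Prob$ and $\E$ include the calibration randomness, with the test data drawn from $P_0$.

\subsection{Null references: a first extension}

Let $M$ be an e-process and let $N$ be a nonnegative $P_0$-supermartingale with $M_t\le N_t$ for all $t$. Such an $N$ exists for a simple null \citep{ramdas2020}, and we take $N=M$ when $M$ is itself a supermartingale. Fix a simulation length $n$ and a deterministic template $g_t\in(0,\infty]$ with $g_0<\infty$ and $g_*:=\inf_{t>n}g_t>0$. With an independent $U\sim\Unif(0,1)$, define the completed maximum
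\[
\overline R:=\max\Big\{\max_{0\le t\le n}\frac{M_t}{g_t},\ \frac{N_n}{g_*U}\Big\}.
\]
Let $\widehat q$ be the $\lceil(1-\alpha)(B+1)\rceil$-th smallest of $B$ independent null copies of $\overline R$, with $\widehat q=\infty$ if this index is $B+1$.

\begin{theorem}[Horizon-free validity with null references]\label{thm:null}
For all $n\ge0$ and $B\ge1$,
\[
\Prob\big(M_t/g_t>\widehat q\ \text{ for some }t\ge0\big)\le\alpha .
\]
\end{theorem}

\begin{remark}
Taking $g_t=\infty$ for $t>n$ gives the rule and the guarantee of Theorem~2.2 of \citet{ding2026}. For $g\equiv1$ and $N=M$, the tail function of $\overline R$ is the upper end of the bracket of \citet{delapena2026}, written for strict crossings. Theorem~\ref{thm:null} therefore accounts for the simulation error left open there. The division by $U$ is the device of the randomized Ville inequality \citep{ramdasmanole2026}, applied here to the references. The other two costs remain, and Section~\ref{sec:lower} shows that null references cannot avoid them.
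\end{remark}

\subsection{Tilted-reference calibration of supermartingale boundaries}

Let $P_0$ be specified by the conditional laws $P_0(\mathrm dz\mid z_{1:t-1})$ of observations $Z_1,Z_2,\ldots$, and let
\[
M_t=\prod_{i=1}^t f_i(Z_{1:i}),\qquad f_t\ge0,\qquad
m_t:=\int f_t(z_{1:t-1},z)\,P_0(\mathrm dz\mid z_{1:t-1})\le1 .
\]
This is the general test supermartingale in the filtration of the observations. It is a martingale when $m_t\equiv1$. Fix a horizon $T\in\mathbb N\cup\{\infty\}$, and put
\[
\mathbb T:=\{t\in\mathbb N_0:t\le T\},\qquad S:=\sup_{t\in\mathbb T}M_t,\qquad \Psi(c):=P_0(S>c).
\]
We assume that the supremum is attained $P_0$-almost surely, as it is when $T<\infty$ or $M_t\to0$. Without this assumption the sizes computed below become upper bounds, so validity is unaffected.

A \emph{tilted trajectory} is generated as follows. At step $t$, with probability $m_t$, draw $Z_t$ from the law with density $f_t/m_t$ relative to $P_0(\cdot\mid Z_{1:t-1})$ and update $M$. Otherwise kill the trajectory and set $M_s=\infty$ for all $s\ge t$. The resulting law $Q$ is the discrete-time form of the measure of \citet{follmer1972}. For $c>0$ define
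\[
\tau_c:=\inf\{t\ge0:M_t>c\},\qquad
W(c):=\begin{cases}1/M_{\tau_c},&\tau_c\in\mathbb T,\\ 0,&\text{otherwise.}\end{cases}
\]

\begin{lemma}[Stopped weights]\label{lem:weights}
The function $W$ is nonincreasing and right-continuous, equals one on $(0,1)$, and satisfies $0\le W(c)\le1/c$. Moreover $\E_QW(c)=\Psi(c)$. If $M_t\to0$ $P_0$-almost surely, then $Q(\tau_c<\infty)=1$ for every $c$.
\end{lemma}

The law of $S$ often has atoms, so we allow randomization at the threshold. A \emph{boundary} is a pair $\lambda=(c,v)\in[1,\infty)\times[0,1]$. The associated test draws one $\xi\sim\Unif(0,1)$ and rejects at the first $t\in\mathbb T$ such that
\[
M_t>c,\qquad\text{or}\qquad M_t=c\ \text{ and }\ \xi\le v .
\]
Write $(c,v)\preceq(c',v')$ if $c<c'$, or if $c=c'$ and $v\ge v'$. A smaller boundary rejects no later on every data sequence. Ville's rule is $(1/\alpha,1)$.

Let $F$ be nonincreasing and right-continuous on $(0,\infty)$, with $F(1-)\ge1$ and $F(\infty)=0$. We extend it to a nonincreasing function of boundaries by
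\[
F(c,v):=(1-v)F(c)+vF(c-).
\]
In particular, $\Psi(\lambda)$ is the size of the test with boundary $\lambda$. For $\gamma\in(0,1)$, let $F^{-1}(\gamma)=(c,v)$, where $c=\min\{x\ge1:F(x)\le\gamma\}$ and $v$ is the largest number in $[0,1]$ with $F(c,v)\le\gamma$. Since $F(c)\le\gamma\le F(c-)$,
\begin{equation}\label{eq:inverse}
F\big(F^{-1}(\gamma)\big)=\gamma,\qquad\qquad F(\lambda)\le\gamma\iff F^{-1}(\gamma)\preceq\lambda .
\end{equation}

Given the weights $W_1,\ldots,W_B$ of $B$ tilted trajectories, define
\begin{equation}\label{eq:rule}
H(c):=\frac1{B+1}\Big(\frac1c+\sum_{j=1}^BW_j(c)\Big),\qquad
\hl=(\widehat c,\widehat v):=H^{-1}(\alpha),\qquad A:=\Psi(\hl).
\end{equation}
Thus $A$ is the size conditional on the references, and $\E A$ is the type-I error. Algorithm~\ref{alg} lists the steps.

\begin{algorithm}[t]
\caption{Tilted-reference calibration}\label{alg}
\begin{algorithmic}[1]
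\Require Level $\alpha$, horizon $T\le\infty$, number of references $B$, betting factors $(f_t)$.
\For{$j=1,\ldots,B$}
\State Run a tilted trajectory until it exceeds $1/\alpha$ or reaches time $T$.
\State Store its record values, which determine $W_j$ on $(0,1/\alpha]$.
\EndFor
\State Compute $\hl=H^{-1}(\alpha)$ from \eqref{eq:rule}.
\State Monitor the test process, unchanged, against the boundary $\hl$.
\end{algorithmic}
\end{algorithm}

We call $\lambda_a^\star=(c_a,v_a)$ an \emph{oracle boundary} of level $a\in(0,1)$ if $\Psi(\lambda^\star_a)=a$. Ville's inequality gives $1\le c_a\le1/a$. The oracle threshold $s_{a,T}$ of \citet{ding2026} is one choice of $c_a$. The results below hold for every choice.

\begin{theorem}[Finite-sample validity of tilted-reference boundaries]\label{thm:valid}
For every test supermartingale, every $T\le\infty$ and every $B\ge0$:
\begin{enumerate}[label=(\roman*)]
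\item $\hl\preceq(1/\alpha,1)$ for every realization of the references;
\item $\displaystyle \alpha-\frac{\E[1/\widehat c\,]}{B+1}\le\Prob(\text{the test rejects at some }t\in\mathbb T)\le\alpha$;
\item $\E[1/\widehat c\,]\le1$, and $\E[1/\widehat c\,]\le3/c_{2\alpha}$ if $\alpha<1/2$.
\end{enumerate}
\end{theorem}

\begin{remark}
If $c_{2\alpha}\ge\kappa/\alpha$, at most a fraction $3/\{\kappa(B+1)\}$ of the level is unused, uniformly in $\alpha$. Randomization at the threshold is needed only for the lower bound. The rule that rejects when $M_t>\widehat c$ or $M_t\ge1/\alpha$ is also valid and never later than Ville's.
\end{remark}

We next compare the calibrated boundary with the oracle. Write $\kl(x\|y)$ for the Kullback--Leibler divergence between Bernoulli laws with means $x$ and $y$.

\begin{theorem}[High-probability accuracy of the calibrated boundary]\label{thm:accuracy}
Let $T\le\infty$ and $B\ge1$, and let $\lambda^\star_a=(c,v)$ be an oracle boundary of level $a$.
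\begin{enumerate}[label=(\roman*)]
\item If $a=\alpha-\eta<\alpha$, then
\[
\Prob\big(\hl\preceq\lambda^\star_a\big)\ge1-\exp\Big[-2B\Big(c\eta-\frac{1-\alpha c}{B}\Big)_+^2\Big].
\]
\item If $a>\alpha$, then
$\Prob(A>a)\le\Prob(\hl\preceq\lambda^\star_a)\le\exp\{-B\,\kl(\alpha c\,\|\,ac)\}$.
\item Suppose that $\kappa>0$, $\eps\in(0,1)$, $(1+\eps)\alpha<1$ and
\begin{equation}\label{eq:class}
P_0(S\ge\kappa/\alpha)\ge(1+\eps)\alpha .
\end{equation}
Then $\Prob(|A/\alpha-1|>\eps)\le2\exp(-B\kappa\eps^2/8)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Because $c\ge1$, part (i) is always at least as strong as \eqref{eq:old}. For large $B$ the exponent is multiplied by $c^2$. On the event in (i), the calibrated test detects no later than the oracle test of level $\alpha-\eta$, under every alternative. Condition \eqref{eq:class} says that an oracle threshold of level $(1+\eps)\alpha$ is at least a fraction $\kappa$ of the Ville boundary. The procedure does not need to know $\kappa$.
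\end{remark}

\begin{remark}[Interrupted simulation]\label{rem:trunc}
A reference trajectory may be interrupted at any time. Its weight is then known for all $c$ below its running maximum. Using $1/c$ for the remaining $c$ gives a nonincreasing, right-continuous function between $W_j(c)$ and $1/c$. By \eqref{eq:inverse}, the resulting boundary lies between $\hl$ and $(1/\alpha,1)$. Validity and the comparison with Ville's rule therefore hold under any computing budget.
\end{remark}

\section{Conformal Martingales for Tilted-Reference Calibration}\label{sec:conf}

Throughout this section $T=\infty$. We first show that a bound on the betting factors closes the gap in Theorem~\ref{thm:valid}(ii). We then apply the result to histogram betting.

\subsection{Exact size under bounded betting factors}

Assume that, for a known constant $J$,
\begin{equation}\label{eq:bounded}
m_t\equiv1,\qquad f_t\le J,\qquad M_t\to0\quad P_0\text{-almost surely}.
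\end{equation}
Let $\alpha<1/2$ and $B+1\ge2J/(1-2\alpha)$, and put
\[
\rho:=\frac J{B+1},\qquad\beta:=\frac{\alpha}{1-2\rho}\le\frac12 .
\]
Algorithm~\ref{alg} has size at most $\alpha$ at nominal level $\alpha$, and we will see that it has size above $\alpha$ at nominal level $\beta$. A suitable mixture of the two is exact. The mixing probability is unknown, but it can be sampled by the two-coin method \citep{goncalves2017}.

Given $B+1$ tilted trajectories, let $\hl^{(-j)}_\gamma$ be the boundary \eqref{eq:rule} computed at nominal level $\gamma$ without trajectory $j$. Define
\begin{equation}\label{eq:loo}
\widehat s(\gamma):=\frac1{B+1}\sum_{j=0}^BW_j\big(\hl^{(-j)}_\gamma\big),\qquad
D:=\alpha-\widehat s(\alpha),\qquad G:=\widehat s(\beta)-\alpha .
\end{equation}
One \emph{round} draws $B+1$ new trajectories and an independent $U\sim\Unif(0,3\rho\beta)$. It selects the nominal level $\Gamma=\beta$ if $U<D$, and $\Gamma=\alpha$ if $D\le U<D+G$. Otherwise a new round begins. Once $\Gamma$ is selected, Algorithm~\ref{alg} is run at level $\Gamma$ on $B$ new trajectories.

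\begin{theorem}[Exact size over an infinite horizon]\label{thm:exact}
Under \eqref{eq:bounded}, this procedure uses at most $4B+3$ trajectories on average, each of almost surely finite length. Its boundary always satisfies $\hl\preceq(1/\alpha,1)$, and
\[
\Prob(\text{the test ever rejects})=\alpha .
\]
Its conditional size satisfies $\Prob(|A/\Gamma-1|>\eps)\le2\exp\{-B\eps^2/(16J)\}$ for all $\eps\in(0,1)$, where $1\le\Gamma/\alpha\le1/(1-2\rho)$.
\end{theorem}

\subsection{KT histogram betting and restart aggregation}

Under every exchangeable law of the scores, the smoothed conformal $p$-values $p_1,p_2,\ldots$ are independent and uniform on $[0,1]$ \citep{vovk2003}. We take them as the observations $Z_t$. A tilted trajectory draws $p_t$ from the current betting density, which can be done by applying its quantile function to one uniform variable. The calibration thus needs the same input as that of \citet{ding2026}: the betting rule and a supply of uniforms.

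Divide $[0,1]$ into $J\ge2$ equal bins, and let $N_j(t)$ count the first $t$ $p$-values in bin $j$. The Krichevsky--Trofimov (KT) martingale has factor
\[
f_t=J\,\frac{N_j(t-1)+1/2}{t-1+J/2}\qquad\text{when $p_t$ falls in bin $j$.}
\]
Its tilted law is a P\'olya urn. Let $M^{[s]}$ equal one up to time $s$ and apply the KT rule afresh to $p_{s+1},p_{s+2},\ldots$. For a probability vector $(\pi_s)_{s\ge0}$, the restart mixture of \citet{ding2026} is $\sum_s\pi_sM^{[s]}_t$.

\begin{proposition}[Cost of calibrating the KT processes]\label{prop:KT}
The KT martingale and every restart mixture satisfy \eqref{eq:bounded}. For $J\ge4$ there is a constant $K_J$ such that, for all $x\ge1$,
\[
\E_Q\tau_x\le\sum_{s:\,\pi_s>0}\pi_s\Big\{s+K_J\Big(1+\log\frac x{\pi_s}\Big)\Big\}.
\]
The KT martingale is the case $\pi_0=1$.
\end{proposition}

\begin{remark}
By Theorem~\ref{thm:exact}, both processes can be monitored indefinitely with false-alarm probability exactly $\alpha$ under every exchangeable law. For the KT martingale with $J\ge4$, relative accuracy $\eps$ with probability $1-\delta$ costs
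\[
O_J\big(\eps^{-2}\log(2/\delta)\log(1/\alpha)\big)
\]
simulated observations on average. The order-statistic rule simulates at least $(1/\alpha-1)T$ observations before its threshold is finite. When $J\le3$ or $\pi$ has heavy tails, Remark~\ref{rem:trunc} can be used to cap the cost of Algorithm~\ref{alg}. The power bounds in Theorems~4.4 and~4.5 of \citet{ding2026} apply conditionally on the references, with the boundary $\widehat c\le1/\alpha$ and with no horizon restricting the change point.
\end{remark}

\section{Sample-Complexity Analysis}\label{sec:lower}

We now ask whether another use of the references could do better. Fix $2\le T\le\infty$. A \emph{calibration rule} is a measurable, possibly randomized, map from $B$ complete trajectories of $M$ to a boundary $\hl$. It may use $\alpha$, $T$ and the parameters below, but nothing else about $M$. We call it a \emph{null rule} if the trajectories have law $P_0$ and a \emph{tilted rule} if they have law $Q$. As before, $A=\Psi(\hl)$.

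\subsection{The number of reference trajectories}

Call a rule \emph{accurate} if $\Prob(|A/\alpha-1|>\eps)\le\delta$ for every test supermartingale satisfying \eqref{eq:class}.

\begin{theorem}[Minimax number of references]\label{thm:lower}
Let $0<\alpha<\kappa\le1/2$ and $\eps,\delta\in(0,1/8]$.
\begin{enumerate}[label=(\roman*)]
\item Algorithm~\ref{alg} is accurate when $B\ge8\log(2/\delta)/(\kappa\eps^2)$.
\item Every accurate tilted rule has $B\ge\log\{1/(4\delta)\}/(36\kappa\eps^2)$.
\item Every accurate null rule has $B\ge\log\{1/(4\delta)\}/(36\alpha\eps^2)$.
\item Suppose that a null rule always returns $\hl\preceq(1/\alpha,1)$ and has $\E A\le\alpha$ for every test martingale. Then it is not accurate, whatever the value of $B$.
\end{enumerate}
\end{theorem}

\begin{remark}
Parts (i) and (ii) match up to an absolute constant. Part (ii) does not assume that the rule is valid or bounded by Ville's, so these two properties do not change the order of the cost. Part (iv) shows that null references cannot combine them with uniform accuracy.
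\end{remark}

\subsection{The error exponent}

The exponent in Theorem~\ref{thm:accuracy}(ii) is sharp, including its constant. For $c>1$ and $0<q<1/c$, let $M^{c,q}$ be the test supermartingale that moves at time one to $c$ with probability $q$ and to zero otherwise, and then stays constant.

\begin{theorem}[Optimal exponent]\label{thm:exponent}
Let $c>1$ and $\alpha<a'<a<1/c$. Consider a sequence of rules such that $A\to\alpha$ in probability as $B\to\infty$ when $M=M^{c,\alpha}$. Then, when $M=M^{c,a}$,
\[
\liminf_{B\to\infty}\frac1B\log\Prob(A>a')\ \ge\
\begin{cases}
-\kl(\alpha c\,\|\,ac)&\text{for tilted rules,}\\
-\kl(\alpha\,\|\,a)&\text{for null rules.}
\end{cases}
\]
\end{theorem}

\begin{remark}
By Theorem~\ref{thm:accuracy}, Algorithm~\ref{alg} satisfies the hypothesis and achieves the exponent $\kl(\alpha c\|a'c)$ for $M^{c,a}$. This meets the bound as $a'\uparrow a$. Convexity gives $\kl(\alpha c\|ac)\ge c\,\kl(\alpha\|a)$, so tilting multiplies the best exponent by at least the oracle threshold.
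\end{remark}

\section{Conclusion}\label{sec:concl}

Calibration by simulation is compatible with unlimited monitoring. For test supermartingales, tilted references also give a threshold that is never worse than Ville's. The number of references depends on the ratio of the oracle threshold to $1/\alpha$ and not otherwise on the level. With bounded betting factors, the whole level can be spent.

The results have limits. Tilted calibration requires a supermartingale and the ability to sample from its betting law. With historical null data alone, or with a general e-process and a computable majorant, Theorem~\ref{thm:null} is the applicable result. As in \citet{ding2026}, validity is averaged over the references, while Theorem~\ref{thm:accuracy} controls the conditional size. The lower bounds concern rules that learn about the process only through its trajectories, and do not exclude direct computation in tractable models. Composite nulls without a pivotal reduction are not treated here.

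\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:null}}

Let $R=\sup_{t\ge0}M_t/g_t$, let $(\mathcal F_t)$ be the filtration, and fix $q\in(0,\infty)$. On the event $\{\max_{t\le n}M_t/g_t>q\}$, both $R$ and $\overline R$ exceed $q$. On its complement, the conditional Ville inequality for $N$ gives
\[
P_0(R>q\mid\mathcal F_n)\le P_0\Big(\sup_{t>n}N_t>qg_*\,\Big|\,\mathcal F_n\Big)
\le\min\Big\{1,\frac{N_n}{qg_*}\Big\}=\Prob(\overline R>q\mid\mathcal F_n).
\]
Hence $P_0(R>q)\le\Prob(\overline R>q)$. The threshold $\widehat q\ge1/g_0>0$ is independent of the test data. Therefore $\Prob(R>\widehat q)\le\Prob(\overline R_0>\widehat q)$, where $\overline R_0$ is one more independent copy of $\overline R$.

Put $k=\lceil(1-\alpha)(B+1)\rceil$. Among $B+1$ numbers, at most $B+1-k$ can be strictly larger than $k$ of the others. By exchangeability, $\Prob(\overline R_0>\widehat q)\le(B+1-k)/(B+1)\le\alpha$. \qed

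\subsection{Proof of Lemma~\ref{lem:weights}}

For $c<1$ we have $\tau_c=0$ and $W(c)=1$. If $\tau_c\notin\mathbb T$, then $W$ vanishes on $[c,\infty)$. If $\tau_c\in\mathbb T$, then $W$ equals $1/M_{\tau_c}<1/c$ on $[c,M_{\tau_c})$. In that case $W(c')\le1/c'\le W(c)$ for $c'\ge M_{\tau_c}$. This proves the pathwise claims.

Under $Q$, the law of $Z_{1:t}$ restricted to survival through time $t$ has density $M_t$ relative to $P_0$. A trajectory killed before $t$ has $\tau_c<t$, and one killed at $t$ has $1/M_t=0$. Since $M_t>0$ on $\{\tau_c=t\}$,
\[
\E_Q\big[\mathbf 1\{\tau_c=t\}/M_t\big]=P_0(\tau_c=t).
\]
Summing over $t\in\mathbb T$ gives $\E_QW(c)=\Psi(c)$. Similarly, $Q(\tau_c>t)=\E_{P_0}[M_t\mathbf 1\{\tau_c>t\}]$. The integrand is at most $c$, so this tends to zero if $M_t\to0$. \qed

\medskip
Taking left limits by bounded convergence, we also obtain
\begin{equation}\label{eq:unbiased}
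0\le W(\lambda)\le1/c,\qquad\E_QW(\lambda)=\Psi(\lambda)\qquad\text{for every boundary }\lambda=(c,v).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:valid}}

(i) By \eqref{eq:unbiased}, $H(1/\alpha,1)\le\alpha$. Apply \eqref{eq:inverse}.

(ii) Add an independent tilted trajectory with weight $W_0$, and put
\[
\overline W(c):=\frac1{B+1}\sum_{j=0}^BW_j(c),\qquad
\overline W_+(c):=\overline W(c)+\frac1{(B+1)c}.
\]
Let $H^{(-j)}$ be the function in \eqref{eq:rule} built without trajectory $j$, so that $H^{(-0)}=H$. Since $0\le W_j(c)\le1/c$, we have $\overline W\le H^{(-j)}\le\overline W_+$. By \eqref{eq:inverse}, for every $\gamma\in(0,1)$ and every $j$,
\[
\overline W^{-1}(\gamma)\ \preceq\ \hl^{(-j)}_\gamma\ \preceq\ \overline W_+^{-1}(\gamma).
\]
Apply the nonincreasing function $W_j$ and average over $j$. The outer boundaries do not depend on $j$. Let $C_\gamma$ be the first coordinate of $\overline W_+^{-1}(\gamma)$. With $\widehat s$ as in \eqref{eq:loo}, the equality in \eqref{eq:inverse} gives the pathwise bounds
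\begin{equation}\label{eq:sandwich}
\gamma-\frac1{(B+1)C_\gamma}\ \le\ \widehat s(\gamma)\ \le\ \gamma .
\end{equation}
Each $W_j$ is independent of $\hl^{(-j)}_\gamma$, so \eqref{eq:unbiased} yields
\begin{equation}\label{eq:mean}
\E\,\widehat s(\gamma)=\E\,\Psi\big(\hl^{(-0)}_\gamma\big).
\end{equation}
For $\gamma=\alpha$ the right side is $\E A$, the rejection probability. Since $C_\alpha\ge\widehat c$, taking expectations in \eqref{eq:sandwich} proves (ii).

(iii) The first bound holds because $\widehat c\ge1$. For the second, put $c=c_{2\alpha}$. The equation $H(\hl)=\alpha$ implies $1/\widehat c\le(B+1)\alpha$. We use Theorem~\ref{thm:accuracy}(ii) and \eqref{eq:kl}, whose proofs below do not rely on the present theorem. They give
\[
\Prob(\widehat c<c)\le\exp\{-B\,\kl(\alpha c\|2\alpha c)\}\le e^{-B\alpha c/4},
\]
and the final bound is trivial for $B=0$. Using $\alpha\le1/(2c)$ and $xe^{-x}\le1/e$,
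\[
\E[1/\widehat c\,]\le\frac1c+(B+1)\alpha e^{-B\alpha c/4}\le\frac1c+\frac1{2c}+\frac4{ec}<\frac3c .
\]
This proves (iii). \qed

\subsection{Proof of Theorem~\ref{thm:accuracy}}

The identity $\kl(x\|y)=\int_y^x\frac{x-u}{u(1-u)}\,\mathrm du$ gives
\begin{equation}\label{eq:kl}
\kl(x\|y)\ge2(x-y)^2,\qquad\kl(x\|y)\ge\frac{(x-y)^2}{2\max\{x,y\}}.
\end{equation}
We use Theorem~1 of \citet{hoeffding1963}. If $\overline Y$ is the average of $B$ independent $[0,1]$-valued variables with mean $\mu$, then $\Prob(\overline Y\ge y)\le e^{-B\kl(y\|\mu)}$ for $\mu\le y\le1$, and $\Prob(\overline Y\le y)\le e^{-B\kl(y\|\mu)}$ for $0\le y\le\mu$.

By \eqref{eq:unbiased}, the variables $Y_j=cW_j(\lambda^\star_a)$ lie in $[0,1]$ and have mean $ac$. By \eqref{eq:inverse},
\begin{equation}\label{eq:event}
\hl\preceq\lambda^\star_a\iff H(\lambda^\star_a)\le\alpha\iff\overline Y\le y,
\qquad\text{where }y:=\alpha c-\frac{1-\alpha c}{B}.
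\end{equation}

(i) If $\alpha c\ge1$, then $y\ge1$ and the event is certain. Otherwise $y<1$ and $y-ac=c\eta-(1-\alpha c)/B$. If this number is not positive, there is nothing to prove. If it is positive, apply Hoeffding's bound and the first inequality in \eqref{eq:kl}.

(ii) Since $\Psi$ is nonincreasing, $A>a$ implies $\hl\preceq\lambda^\star_a$. Here $\alpha c<ac\le1$, so $y\le\alpha c$. Apply Hoeffding's bound to $\{\overline Y\le\alpha c\}$.

(iii) For $a=(1\pm\eps)\alpha$, choose $c=\sup\{x:P_0(S\ge x)\ge a\}$. Then $\Psi(c)\le a\le\Psi(c-)$, so $c$ is the first coordinate of an oracle boundary. In both cases \eqref{eq:class} gives $\alpha c\ge\kappa$. For $a=(1+\eps)\alpha$, part (ii) and \eqref{eq:kl} give
\[
\Prob(A>a)\le\exp\Big\{-\frac{B\eps^2\alpha c}{2(1+\eps)}\Big\}\le e^{-B\kappa\eps^2/4}.
\]
Now let $a=(1-\eps)\alpha$. We may assume $B\kappa\eps\ge2$, since otherwise the claimed bound exceeds one. By \eqref{eq:event}, $A<a$ implies $\overline Y>y$, which is impossible if $\alpha c\ge1$. If $\alpha c<1$, then
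\[
\alpha c\ge y\ge\alpha c-1/B\ge(1-\eps/2)\alpha c .
\]
Hence $\kl(y\|ac)\ge(\eps\alpha c/2)^2/(2\alpha c)\ge\kappa\eps^2/8$. Apply Hoeffding's bound and add the two tails. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

Under \eqref{eq:bounded} no trajectory is killed, and Lemma~\ref{lem:weights} shows that almost surely $\tau_c<\infty$ for all $c$. For $c\ge1$ we have $M_{\tau_c}\le JM_{\tau_c-1}\le Jc$. Therefore
\begin{equation}\label{eq:floor}
W(c)\ge\frac1{Jc},\qquad\Psi(c)\ge\frac1{Jc}\qquad(c\ge1).
\end{equation}
In the notation of \eqref{eq:sandwich}, $\gamma\ge\overline W(C_\gamma)\ge1/(JC_\gamma)$. Hence $(1-\rho)\gamma\le\widehat s(\gamma)\le\gamma$. Since $\alpha=(1-2\rho)\beta$, it follows that
\[
0\le D\le\rho\alpha,\qquad\rho\beta\le G\le2\rho\beta,\qquad\rho\beta\le D+G\le3\rho\beta .
\]
Each round thus makes a selection with probability at least $1/3$. The expected number of trajectories is at most $3(B+1)+B$. All boundaries computed by the procedure are at most $(1/\alpha,1)$ by Theorem~\ref{thm:valid}(i), so each trajectory is needed only until $\tau_{1/\alpha}$.

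Put $d=\E D$ and $h=\E G>0$. A round selects $\beta$ with probability $d/(3\rho\beta)$ and $\alpha$ with probability $h/(3\rho\beta)$. Hence $\Prob(\Gamma=\beta)=d/(d+h)$. By \eqref{eq:mean}, Algorithm~\ref{alg} has size $\alpha-d$ at level $\alpha$ and size $\alpha+h$ at level $\beta$. The final references are independent of $\Gamma$, so the overall size is
\[
\frac h{d+h}(\alpha-d)+\frac d{d+h}(\alpha+h)=\alpha .
\]

For the last claim, condition on $\Gamma=\gamma\le1/2$ and take $\kappa=1/(2J)$. Then $P_0(S\ge\kappa/\gamma)\ge2\gamma$. This follows from \eqref{eq:floor} if $\kappa/\gamma\ge1$, and from $S\ge1$ otherwise. Apply Theorem~\ref{thm:accuracy}(iii) at level $\gamma$. \qed

\subsection{Proof of Proposition~\ref{prop:KT}}

Each component is a positive martingale with $M^{[s]}_t\le JM^{[s]}_{t-1}$, so the same is true of the mixture. Let $j_i$ be the bin of $p_i$. The KT wealth is the integral of $\prod_{i\le t}J\theta_{j_i}$ against the Dirichlet$(1/2,\ldots,1/2)$ law of $\theta$.

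The tilted law of the mixture is therefore obtained by drawing $s\sim\pi$ and a Dirichlet vector $\theta$. The $p$-values are uniform up to time $s$, and afterwards their bins are independent with law $\theta$. Under $Q$ the bin frequencies converge to $\theta$, which almost surely differs from $u=(1/J,\ldots,1/J)$. Under $P_0$ they converge to $u$. The two laws are singular, so the density process $M_t$ tends to zero $P_0$-almost surely. This proves \eqref{eq:bounded}.

Consider first the KT martingale. The regret bound of \citet{kt1981}, also stated in Lemma~4.3 of \citet{ding2026}, provides a constant $C_J$ such that, for all $\theta$, all $t$ and all bin sequences,
\[
\sum_{i\le t}\log(J\theta_{j_i})\le\log M_t+\frac{J-1}2\log(t+1)+C_J .
\]
Condition on $\theta$. Almost surely its coordinates are positive and $I:=\sum_j\theta_j\log(J\theta_j)\in(0,\log J]$. Let $\sigma=\min\{\tau_x,n\}$ and $\ell=\E_Q[\sigma\mid\theta]$. Since $M_\sigma\le Jx$, Wald's identity and Jensen's inequality give
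\[
I\ell\le\log(Jx)+C_J+\frac{J-1}2\log(1+\ell).
\]
For $0<r\le1$ we have $\log(1+\ell)\le\log(1/r)+r\ell$. Take $r=I/(J-1)$, rearrange, and let $n\to\infty$ to get
\[
\E_Q[\tau_x\mid\theta]\le\frac2I\Big\{\log(Jx)+C_J+\frac{J-1}2\log\frac{J-1}I\Big\}.
\]
Pinsker's inequality gives $I\ge\|\theta-u\|_1^2/2$. The Dirichlet density is bounded near $u$, and the simplex has dimension $J-1\ge3$. Hence $I^{-1}(1+|\log I|)$ is integrable, and $\E_Q\tau_x\le K_J(1+\log x)$.

For the mixture, condition on $s$. The mixture exceeds $x$ no later than $M^{[s]}$ exceeds $x/\pi_s$. After time $s$, this component is a tilted KT trajectory. Apply the preceding bound and average over $s$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Part (i) follows from Theorem~\ref{thm:accuracy}(iii).

For (ii) and (iii), let $\Psi_q$ be the size function of $M^{c,q}$. At a boundary $(x,v)$ it equals $0$ if $x>c$, $vq$ if $x=c$, $q$ if $1<x<c$, and $q+v(1-q)$ if $x=1$. Checking these four cases shows that, for $q_0<q_1$ and $0<r\le1$,
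\begin{equation}\label{eq:transfer}
\Psi_{q_0}(\lambda)\ge rq_0\quad\Longrightarrow\quad\Psi_{q_1}(\lambda)\ge rq_1 .
\end{equation}
A reference trajectory of $M^{c,q}$ reveals only whether $M_1=c$. This is a Bernoulli variable with mean $q$ under $P_0$ and mean $qc$ under $Q$. Write $\Prob_q$ for the law of the references and of the rule's own randomness.

Take $c=\kappa/\alpha$, $q_0=(1+\eps)\alpha$ and $q_1=(1+4\eps)\alpha$. Then $q_1c\le3/4$, and both processes satisfy \eqref{eq:class}. Let $\mathcal E=\{\Psi_{q_0}(\hl)\ge(1-\eps)\alpha\}$. On $\mathcal E$, \eqref{eq:transfer} and $\eps<1/5$ give
\[
\Psi_{q_1}(\hl)\ge\frac{(1-\eps)(1+4\eps)}{1+\eps}\,\alpha>(1+\eps)\alpha .
\]
An accurate rule therefore has $\Prob_{q_0}(\mathcal E^{\mathrm c})+\Prob_{q_1}(\mathcal E)\le2\delta$. By the Bretagnolle--Huber inequality \citep[Lemma~2.6]{tsybakov2009}, this sum is at least $\frac12e^{-B\Delta}$, where $\Delta$ is the Kullback--Leibler divergence for one trajectory. The bound $\kl(x\|y)\le(x-y)^2/\{y(1-y)\}$ gives
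\[
\kl(q_0c\,\|\,q_1c)\le36\kappa\eps^2,\qquad\kl(q_0\,\|\,q_1)\le36\alpha\eps^2 .
\]
These bound $\Delta$ for tilted and null rules respectively, which proves (ii) and (iii).

For (iv), keep $c=\kappa/\alpha\in(1,1/\alpha)$. Define a test martingale $M^*$ as follows. At time one it moves to $c$ with probability $1/c$, and to zero otherwise. From $c$ it moves at time two to $1/\alpha$ with probability $\kappa$, and to zero otherwise. It is constant afterwards. It has three possible trajectories, each of positive probability.

For $M^*$, Ville's rule has size exactly $\alpha$, so $A\ge\alpha$ always. Together with $\E A\le\alpha$, this forces $A=\alpha$ almost surely. The maximum of $M^*$ equals $c$ with positive probability, so every boundary strictly below $(c,0)$ has size larger than $\alpha$. Hence, on each of the $3^B$ samples formed from the three trajectories, the rule returns $\hl\succeq(c,0)$ almost surely.

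Now let $L>1/\alpha$ be large, and change only the first step. Let $M_1=c$ with probability $q_0=(1+\eps)\alpha$, let $M_1=L$ with probability $(1-q_0c)/L$, and let $M_1=0$ otherwise. From $L$ the process stays constant. This is a test martingale satisfying \eqref{eq:class}. With probability at least $1-B/L$, no null reference visits $L$, and the sample is one of the $3^B$ samples above. On this event,
\[
A\le P_0(S>c)\le q_0\kappa+\frac1L\le\frac9{16}\alpha+\frac1L .
\]
For large $L$, we thus have $A<(1-\eps)\alpha$ with probability greater than $\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:exponent}}

Use the notation of the preceding proof, with the given $c$. Choose $r\in(a'/a,1)$ and let $\mathcal E=\{\Psi_\alpha(\hl)\ge r\alpha\}$. By hypothesis, $x_B:=\Prob_\alpha(\mathcal E)\to1$. By \eqref{eq:transfer}, $y_B:=\Prob_a(\mathcal E)\le\Prob_a(A>a')$. Let $\Delta=\kl(\alpha c\|ac)$ for tilted rules and $\Delta=\kl(\alpha\|a)$ for null rules. The data-processing inequality gives
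\[
B\Delta\ge\kl(x_B\|y_B)\ge x_B\log(1/y_B)-\log2 .
\]
Divide by $Bx_B$ and let $B\to\infty$. \qed

\end{document}
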